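# Exact minimax risk for the Sobol indices in a noise-free linear functional model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a noise-free functional linear model with $p$ independent inputs, whose covariance operators are known and have eigenvalues $\lambda_l^k\sim c_kl^{-\delta}$, $\delta>1$. The slopes lie in balls, and the model may be run at $n$ freely chosen points. We compute the local asymptotic minimax quadratic risk for a Sobol index, with its exact constant, over all randomized designs fixed in advance and over all sequential designs. Both risks are of order $n^{-2\delta-1}$. The sequential risk is smaller by a factor that can reach $2^{2\delta+1}$, and it is attained by letting only the last run depend on earlier outputs. For the vector of all indices, we obtain the exact constant for fixed designs. In a balanced model, we show that the gain from sequential designs for this vector tends to an explicit limit below $2e$ as $p\to\infty$.

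**Keywords** Sensitivity analysis, Karhunen-Loève expansion, quadratic functionals, sequential design, exact minimax constant.

## Introduction

The Sobol index of an input of a numerical model is the share of the output variance that this input explains [16]. Since each run of the model has a cost, one wants to estimate these indices from as few runs as possible. Root-$n$ estimators are available for pick-freeze designs [9] and for independent samples [3, 5]. Their efficiency theory takes the sampling scheme as given, so it does not say what can be achieved when the runs are chosen.

Fort, Klein, Lagnoux and Laurent [4] studied the model
$$Y=\mu+\sum_{k=1}^p\langle\beta^k,X^k\rangle+\varepsilon,$$
where the $X^k$ are independent processes with known laws. They built root-$n$ estimators from $U$-statistics and asked which design a practitioner should use. To answer, they compared independent sampling with pick-freeze at equal cost, in the case $\varepsilon=0$. In that case we extend the comparison to all designs and all estimators.

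More precisely, assume that the Karhunen-Loève eigenvalues are equivalent to $c_kl^{-\delta}$, $\delta>1$, and that the slopes lie in balls. We prove that the local minimax risk for one Sobol index is asymptotically
$$K_\delta\,\frac{(\rho_++\rho_-)^{2\delta+2}}{n^{2\delta+1}}\quad\text{for fixed designs},\qquad K_\delta\,\frac{\rho_+^{2\delta+2}+\rho_-^{2\delta+2}}{n^{2\delta+1}}\quad\text{for sequential designs}.$$
Here $K_\delta=2(2\delta+1)\big(\delta/(\delta+1)\big)^{2\delta}$, and $\rho_+,\rho_-$ are explicit weights attached to the input of interest and to the other inputs. For Brownian inputs the order is $n^{-5}$, against $n^{-1}$ for the two procedures of [4]. The formulas differ because a Sobol index is locally an *indefinite* quadratic form. One adaptive run lets the positive and negative parts of this form each use the whole budget. We prove that further adaptation gains nothing.

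The closest earlier work concerns the computation of norms and traces. Wasilkowski [17] treated deterministic algorithms for norms, and Heinrich [8] obtained randomized rates for $L_q$ norms on Sobolev balls. Krieg [10] bounds the error of randomized adaptive norm estimation from below by means of Bernstein widths. Meisami [11] compares fixed and adaptive designs, up to constants, for a Euclidean norm observed with noise. Exact results are known for linear randomized methods for linear problems [13] and for linear unbiased non-adaptive trace estimators [18].

An upper bound of order $n^{-2\delta-1}$ already follows from a familiar idea: compute the leading coordinates and sketch the others [1, 12]. Our contribution is the exact constants, the designs attaining them, and lower bounds valid for all sequential designs and all estimators, biased or not. To our knowledge these are new even for $p=1$.

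Our lower bound uses Gaussian priors in the manner of Pinsker [14], the integration by parts behind the van Trees inequality [6], and a variance decomposition akin to that of Godambe and Joshi [7]. Our main design is analysed by the leave-one-out method for resolvents [15].

Section 1 defines the designs and the risks. Section 2 treats one input and contains the two main tools. Section 3 compares fixed and sequential designs for several inputs. Section 4 evaluates the constants on examples.

## 1 Setting and notations

Let $X^1,\dots,X^p$ be independent, centered, square integrable random elements of a separable Hilbert space $\mathbb H$, and let
$$Y=f(X),\qquad f(x)=\mu+\sum_{k=1}^p\langle\beta^k,x^k\rangle,$$
with $\mu$ and $\beta=(\beta^1,\dots,\beta^p)$ unknown. The covariance operator of $X^k$ is known. Its positive eigenvalues $\lambda_l^k$, with orthonormal eigenfunctions $\varphi_l^k$, are assumed throughout to satisfy
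$$\lambda_l^k\sim c_kl^{-\delta}\quad(l\to\infty),\qquad c_k>0,\quad\delta>1.\tag{1}$$

**Example 1.1.** Brownian motion and the Brownian bridge on $[0,1]$ satisfy (1) with $\delta=2$ and $c_k=\pi^{-2}$. Fractional Brownian motion with Hurst exponent $\mathsf H$ satisfies it with $\delta=2\mathsf H+1$ [2].

Put $\theta_l^k=(\lambda_l^k)^{1/2}\langle\beta^k,\varphi_l^k\rangle$, and write $|\cdot|$ for Euclidean and $\ell^2$ norms. Then
$$V^k=\operatorname{Var}\mathbb E(Y|X^k)=|\theta^k|^2,\qquad S^k=\frac{V^k}{V^1+\dots+V^p}.$$
We write $V=V(\beta)$ and $S$ for the corresponding vectors.

A *design* with $n$ runs observes $f$ at $n$ points of $\mathbb H^p$. It is *sequential* if each point is a measurable function of a random seed and of the earlier outputs. It is *fixed* if the points depend on the seed only. Independent sampling and pick-freeze are fixed designs. An estimator is any measurable function of the seed and the outputs.

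One run at $0$ gives $\mu$. A run at $x^k=\sum_lz_l^k(\lambda_l^k)^{1/2}\varphi_l^k$ then gives $\sum_{k,l}z_l^k\theta_l^k$. Thus any linear form in finitely many coordinates of $\theta$ costs one run.

Fix a center $\beta_0\in\mathbb H^p$ and radii $R_k>0$. For $0<\eta\le\infty$, let
$$\mathcal B_\eta=\big\{\beta:\ \|\beta^k-\beta_0^k\|\le R_k\text{ for all }k,\ \ |V(\beta)-V(\beta_0)|\le\eta\big\}.$$
With $w_k=c_kR_k^2$, assumption (1) gives
$$\limsup_{l_0\to\infty}\ \sup_{\beta\in\mathcal B_\infty}\ \sum_{l>l_0}l^\delta(\theta_l^k)^2\le w_k.\tag{2}$$

Let $\Phi$ be an $\mathbb R^q$-valued function of class $C^2$ near $V(\beta_0)$, and let $a_k=\partial_k\Phi(V(\beta_0))\in\mathbb R^q$. For $\bullet\in\{\mathrm{fix},\mathrm{seq}\}$, define
$$r_n^\bullet(\Phi,\eta)=\inf\ \sup_{\mu\in\mathbb R,\ \beta\in\mathcal B_\eta}\mathbb E\,|\widehat\Phi-\Phi(V)|^2,$$
where the infimum is over designs of the given type with $n$ runs and over estimators. Set
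$$\underline{\mathcal R}^\bullet(\Phi)=\lim_{\eta\to0}\liminf_{n\to\infty}n^{2\delta+1}r_n^\bullet(\Phi,\eta).$$
Define $\overline{\mathcal R}^\bullet(\Phi)$ in the same way with $\limsup$, and write $\mathcal R^\bullet(\Phi)$ when the two agree. The localization in $\eta$ serves only to freeze the gradient of $\Phi$.

Finally, let
$$\kappa=(2\delta+1)\Big(\frac\delta{\delta+1}\Big)^{\delta},\qquad K_\delta=\frac{2\kappa^2}{2\delta+1},\qquad\psi(u)=\Big(1-\Big(\frac{\delta u}{\delta+1}\Big)^\delta\Big)_+ .$$
Integration over $(0,\infty)$ gives
$$\int\psi=1,\qquad\int\psi^2=\frac{2\delta}{2\delta+1},\qquad\int u^\delta\psi(u)\,du=\frac1\kappa.\tag{3}$$

## 2 Model with a single functional input

When $p=1$ we drop the index $k$. The quantity to estimate is $V=|\theta|^2$.

**Theorem 1.** *Assume (1) and $p=1$. For every $\eta\in(0,\infty]$,*
$$\lim_{n\to\infty}n^{2\delta+1}r_n^{\rm fix}(V,\eta)=\lim_{n\to\infty}n^{2\delta+1}r_n^{\rm seq}(V,\eta)=K_\delta w^2 .$$

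**Comments:**

1. The optimal procedure below uses neither $\beta_0$ nor $R$.

2. Measuring $l_0$ coordinates and applying a Gaussian sketch to the rest gives a maximal risk close to $2w^2l_0^{-2\delta}/(n-l_0)$. For a Brownian input and the best $l_0$, this exceeds the minimax risk by the factor $(15/8)^4\approx12$.

3. For Gaussian inputs, all designs in this paper can be realized with runs that each have the law of $X$. Replace the run at $0$ by a run at an independent draw of $X$. To measure $\langle z,\theta\rangle$ with $|z|=1$, redraw the component along $z$ of its standardized Karhunen-Loève scores and freeze the others. The output changes by a known, almost surely nonzero, multiple of $\langle z,\theta\rangle$.

### 2.1 An optimal design

We first build a sketch whose error on each coordinate is reduced by a prescribed amount.

**Lemma 2.1.** *Let $\epsilon\in(0,1)$, and let $\psi_1,\dots,\psi_N\in[0,1-\epsilon]$ satisfy $\sum_j\psi_j\le(1-\epsilon)m$. There is a random $m\times N$ matrix $M$ such that, for all $\theta\in\mathbb R^N$,*
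$$\mathbb E|M\theta|^2=|\theta|^2,\qquad\operatorname{Var}|M\theta|^2\le(2+o(1))\,\frac{\big(\sum_j(1-\psi_j)\theta_j^2\big)^2}{m-\sum_j\psi_j^2}.$$
*The term $o(1)$ depends only on $\epsilon$ and $m$, and tends to $0$ as $m\to\infty$.*

*Proof.* Put
$$t_j=\frac{\psi_j}{1-\psi_j},\qquad\nu=m-\sum_j\psi_j,\qquad D=m-\sum_j\psi_j^2.$$
Then $t_j\le1/\epsilon$, $\sum_jt_j\le m/\epsilon$ and $\epsilon m\le\nu\le D\le m$. Let $g_1,\dots,g_N$ be independent $\mathcal N(0,I_m)$ vectors, and set
$$W=\Big(\nu I+\sum_jt_jg_jg_j^T\Big)^{-1},\qquad v_j=\frac{W^{1/2}g_j}{|W^{1/2}g_j|}.$$
Let $M$ have columns $v_j$. Their joint law is invariant under the sign change of any column. Hence $|M\theta|^2$ is unbiased, with variance $2\sum_{j\ne l}\theta_j^2\theta_l^2\,\mathbb E\langle v_j,v_l\rangle^2$. It remains to show that, uniformly in $j\ne l$,
$$\mathbb E\langle v_j,v_l\rangle^2\le(1+o(1))(1-\psi_j)(1-\psi_l)/D.\tag{4}$$

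**a) Two traces.** Let $W_j$ and $W_{jl}$ be defined as $W$, with the indicated terms omitted. All these matrices have norm at most $1/\nu$. By interlacing, omitting one term changes $\operatorname{tr}W^s$ by at most $\nu^{-s}$, for $s=1,2$.

Put $q_j=g_j^TW_jg_j$ and $q_j'=g_j^TW_j^2g_j$. For a symmetric matrix $A$ and a standard Gaussian vector $g$, we have $\|g^TAg-\operatorname{tr}A\|_{L^4}\le C(\operatorname{tr}A^2)^{1/2}$. Therefore
$$\|q_j-\operatorname{tr}W\|_{L^4}=O(m^{-1/2}),\qquad\|q_j'-\operatorname{tr}W^2\|_{L^4}=O(m^{-3/2}).$$
Since $Wg_j=W_jg_j/(1+t_jq_j)$, taking the traces of $W^{-1}W$ and $W^{-1}W^2$ gives
$$m=\nu\operatorname{tr}W+\sum_j\frac{t_jq_j}{1+t_jq_j},\qquad\operatorname{tr}W=\nu\operatorname{tr}W^2+\sum_j\frac{t_jq_j'}{(1+t_jq_j)^2}.$$
The function $F(s)=\nu s+\sum_jt_js/(1+t_js)$ satisfies $F(1)=m$ and $F'\ge\nu$ on $[0,\infty)$. So the first identity yields
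$$\nu\,|\operatorname{tr}W-1|\le|F(\operatorname{tr}W)-m|\le\sum_jt_j|q_j-\operatorname{tr}W|.$$
Thus $\operatorname{tr}W-1$ and $q_j-1$ are $O(m^{-1/2})$ in $L^4$. Insert these bounds in the second identity. Since $\operatorname{tr}W^2\le m/\nu^2$ and $\nu+\sum_jt_j/(1+t_j)^2=D$, we get
$$D\,\mathbb E\operatorname{tr}W^2=1+O(m^{-1/2}).$$

**b) Two columns.** Let $G=[g_j,g_l]$ and $B=G^TW_{jl}G$. The Woodbury formula gives $G^TWG=(B^{-1}+\operatorname{diag}(t_j,t_l))^{-1}$, whence
$$\langle v_j,v_l\rangle^2=\frac{B_{12}^2}{(B_{22}+t_j\det B)(B_{11}+t_l\det B)}.$$
By a), $\mathbb EB_{12}^2=\mathbb E\operatorname{tr}W_{jl}^2=(1+o(1))/D$, and the entries of $B-I$ are $O(m^{-1/2})$ in $L^4$.

Outside an event of probability $O(m^{-3/2})$, these entries are at most $m^{-1/8}$ in absolute value. The denominator is then at least $(1-o(1))(1+t_j)(1+t_l)$. On the exceptional event we use $\langle v_j,v_l\rangle^2\le1$. Its contribution is negligible because $(1-\psi_j)(1-\psi_l)/D\ge\epsilon^2/m$. This proves (4). □

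**Proposition 2.2.** *There are random linear maps $M_m:\ell^2\to\mathbb R^m$, depending only on $\delta$ and involving only the first $m^2$ coordinates, such that, uniformly on $\mathcal B_\infty$,*
$$\mathbb E|M_m\theta|^2-V=O(m^{-2\delta}),\qquad\mathbb E\big(|M_m\theta|^2-V\big)^2\le(K_\delta w^2+o(1))\,m^{-2\delta-1}.$$

*Proof.* Fix $\gamma\in(0,1/3)$. Let $l_0=\lfloor\gamma m\rfloor$, $m'=(1-2\gamma)m$ and $\psi_l=\psi(l/m')$. Since $\psi$ is nonincreasing, (3) gives $\sum_l\psi_l\le m'$ and $\sum_l\psi_l^2\le2\delta m'/(2\delta+1)$.

The first $l_0$ components of $M_m\theta$ are $\theta_1,\dots,\theta_{l_0}$. The other $m-l_0$ are given by Lemma 2.1 for the coordinates $l_0<l\le m^2$. The lemma applies with an $\epsilon$ depending only on $\gamma$ and $\delta$.

The denominator in the lemma is at least $m'/(2\delta+1)$, and by (2),
$$\sum_{l>l_0}(1-\psi_l)\theta_l^2\le\Big(\frac{\delta}{(\delta+1)m'}\Big)^\delta(w+o(1)).$$
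So the variance is at most $(K_\delta w^2+o(1))(m')^{-2\delta-1}$. The bias is $-\sum_{l>m^2}\theta_l^2=O(m^{-2\delta})$, and its square is negligible. It remains to let $\gamma$ tend to $0$ slowly enough with $m$. □

Taking $m=n-1$ proves the upper bound in Theorem 1.

### 2.2 Lower bound

We state the bound for general $p$ and $\Phi$, since Section 3 needs this form. For each $k$, let $\tau_k\ge0$ be a step function with compact support in $(0,\infty)$, and let $h_k$ be an $\mathbb R^q$-valued step function. Put
$$J=\{(k,l):\tau_k(l/n)>0\}.$$
For $i\le q$, let $H_i$ be the diagonal matrix on $\mathbb R^J$ whose entry at $(k,l)$ is the $i$th component of $h_k(l/n)$. For an orthogonal projection $P$ of $\mathbb R^J$, with $P^\perp=I-P$, define
$$I^{\rm fix}(P)=\sum_i\operatorname{tr}\big[(PH_iP)^2\big],\qquad I^{\rm seq}(P)=\sum_i\Big(\operatorname{tr}H_i^2-\operatorname{tr}\big[(P^\perp H_iP^\perp)^2\big]\Big).$$

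**Proposition 2.3.** *Assume that $\int u^\delta\tau_k(u)\,du<w_k$ for all $k$, and that $I^\bullet(P)\le(\iota+o(1))n$ uniformly over projections of rank at most $n$. Then, for all small $\eta>0$,*
$$\liminf_{n\to\infty}n^{2\delta+1}r_n^\bullet(\Phi,\eta)\ \ge\ 2\sum_k\int\big(2\tau_k\langle a_k,h_k\rangle-|a_k|^2\tau_k^2\big)-2\iota.\tag{5}$$

*Proof.* **a) The prior.** For $j=(k,l)\in J$, write $a_j=a_k$, $\tau_j=\tau_k(l/n)$ and $h_j=h_k(l/n)$. Split $J$ into a fixed number of bands $J_b$ on which these three quantities are constant.

Fix $\gamma>0$ and a $C^1$ density $\chi$ supported in $[-\gamma,0]$ with finite Fisher information. Let the variables $\sigma_b$ have density $\chi$ and let $g\sim\mathcal N(0,I_J)$, all independent. Take $\mu=0$ and
$$\theta_j=n^{-(\delta+1)/2}(\tau_je^{\sigma_b})^{1/2}g_j,\qquad j\in J_b .$$
The rest of $\beta$ coincides with $\beta_0$.

Let $\beta_*$ be $\beta_0$ with its coordinates in $J$ set to zero. Then $\beta_*\to\beta_0$ and $V(\beta_*)-V(\beta_0)=O(n^{-\delta})$. By (1),
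$$\|\beta^k-\beta_*^k\|^2\le\frac{1+o(1)}{c_kn}\sum_l(l/n)^\delta\tau_k(l/n)\,g_{k,l}^2 .$$
We now use the assumption on $\tau_k$ and chi-square concentration. Outside an event of exponentially small probability, $\beta\in\mathcal B_\eta$ and $V(\beta)-V(\beta_*)=O(n^{-\delta})$. Taylor's formula then gives
$$\Phi(V(\beta))=\Phi(V(\beta_*))+n^{-\delta-1}Q+O(n^{-2\delta}),\qquad Q=n^{\delta+1}\sum_{j\in J}a_j\theta_j^2 .$$

Consider a procedure with maximal risk $r$. Projecting $\widehat\Phi$ on a fixed ball containing all values of the target, we may assume that it is bounded. Put $\widehat Q=n^{\delta+1}(\widehat\Phi-\Phi(V(\beta_*)))$ and $Z=\widehat Q-Q$. Under the prior,
$$\|Z\|_{L^2}\le n^{\delta+1}\sqrt r+o(1).\tag{6}$$

We now work with one component $i$ and drop it from the notation. Let $\Sigma$ be the diagonal matrix with entries $a_j\tau_je^{\sigma_b}$, so that $Q=g^T\Sigma g$. Put
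$$Q_0=g^T\Sigma g-\operatorname{tr}\Sigma,\qquad U=g^THg-\operatorname{tr}H.$$

**b) The error is almost orthogonal to $U-Q_0$.** The variable $\xi_b=\sum_{j\in J_b}(g_j^2-1)$ is twice the derivative in $\sigma_b$ of the conditional log-density of $\theta$ given $\sigma$. Moreover $U-Q_0=\sum_bf_b(\sigma_b)\xi_b$, with smooth functions $f_b$ that do not depend on $n$.

The error $Z$ is a function of $\theta$ and of the seed only, and it grows at most quadratically in $\theta$. Integration by parts in $\sigma_b$ therefore gives
$$\mathbb E[Zf_b(\sigma_b)\xi_b]=-2\,\mathbb E\Big[Z\,\frac{(f_b\chi)'}{\chi}(\sigma_b)\Big].$$
By the Cauchy-Schwarz inequality,
$$|\mathbb E[Z(U-Q_0)]|\le C\|Z\|_{L^2},\tag{7}$$
where $C$ depends neither on $n$ nor on the procedure.

**c) What the runs reveal about $U$.** Let $\mathcal F$ be generated by $\sigma$, the seed and the outputs. Given $\sigma$ and the seed, each run reveals a linear form in $g$ that is determined by the earlier outputs. Let $P$ be the projection on the span of these forms. It is $\mathcal F$-measurable and has rank at most $n$. By induction on the runs, the conditional law of $g$ given $\mathcal F$ is $\mathcal N(Pg,P^\perp)$.

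Put $\bar U=\mathbb E(U|\mathcal F)=g^TPHPg-\operatorname{tr}(PHP)$. We have $\mathbb EU^2=2\operatorname{tr}H^2$ and
$$\operatorname{Var}(U|\mathcal F)=2\operatorname{tr}\big[(P^\perp HP^\perp)^2\big]+4|P^\perp HPg|^2 .$$
Hence $\mathbb E\bar U^2\le2\operatorname{tr}H^2-2\,\mathbb E\operatorname{tr}[(P^\perp HP^\perp)^2]$ for every sequential design. For a fixed design, $P$ is independent of $g$, and $\mathbb E\bar U^2=2\,\mathbb E\operatorname{tr}[(PHP)^2]$. In both cases,
$$\sum_i\mathbb E\bar U_i^2\le2\,\mathbb EI^\bullet(P)\le(2\iota+o(1))n.\tag{8}$$

**d) Conclusion.** Let $T=\bar U-Q_0$. Since $Z+Q_0=\widehat Q-\operatorname{tr}\Sigma$ is $\mathcal F$-measurable, it is orthogonal to $U-\bar U$. Thus
$$\mathbb E[ZT]=\mathbb E[Z(U-Q_0)]+\mathbb E[Q_0(U-\bar U)].$$
In the inequality $\mathbb EZ^2\ge2\,\mathbb E[ZT]-\mathbb ET^2$, the terms $\mathbb E[Q_0\bar U]$ cancel. With (7), we obtain
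$$\begin{aligned}\mathbb EZ^2+2C\|Z\|_{L^2}&\ge2\,\mathbb E[Q_0U]-\mathbb EQ_0^2-\mathbb E\bar U^2\\&=4\,\mathbb E\operatorname{tr}(\Sigma H)-2\,\mathbb E\operatorname{tr}\Sigma^2-\mathbb E\bar U^2 .\end{aligned}$$
Sum over $i$, divide by $n$, and use (6) and (8). Along any subsequence on which $n^{2\delta+1}r$ is bounded, $\|Z\|_{L^2}/n\to0$. The traces divided by $n$ are Riemann sums. Letting $n\to\infty$ and then $\gamma\to0$ gives (5). □

*End of the proof of Theorem 1.* Take $h=t$ and $\tau=t\psi$, with $t=\kappa w$. Then $\int u^\delta\tau=w$ by (3). Approximate $\tau$ from below by step functions vanishing near $0$, so that the constraint becomes strict. Since $I^{\rm seq}(P)=t^2\operatorname{rank}P$, we can take $\iota=t^2$. The right side of (5) tends to
$$2t^2\Big(2-\frac{2\delta}{2\delta+1}\Big)-2t^2=K_\delta w^2 .$$
The risks are nondecreasing in $\eta$, and $r_n^{\rm seq}\le r_n^{\rm fix}$. The theorem follows. □

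## 3 Model with several functional inputs

### 3.1 Comparison of fixed and sequential designs

Let
$$\rho_k=(|a_k|w_k)^{1/(\delta+1)},\qquad\rho=\sum_k\rho_k .$$
When $q=1$, let $\rho_+$ and $\rho_-$ be the sums of the $\rho_k$ over $\{k:a_k>0\}$ and $\{k:a_k<0\}$.

**Theorem 2.** *Assume (1), and let $\Phi$ be of class $C^2$ near $V(\beta_0)$.*

*(i) For every $q$, $\ \mathcal R^{\rm fix}(\Phi)=K_\delta\,\rho^{2\delta+2}$.*

*(ii) For $q=1$, $\ \mathcal R^{\rm seq}(\Phi)=K_\delta\big(\rho_+^{2\delta+2}+\rho_-^{2\delta+2}\big)$. This value is attained by designs in which only the last run depends on earlier outputs.*

*(iii) For every $q$, $\ \underline{\mathcal R}^{\rm seq}(\Phi)\ge2^{-2\delta-1}\,\mathcal R^{\rm fix}(\Phi)$.*

**Comments:**

1. For a scalar target, sequential designs improve the constant if and only if the gradient has entries of both signs. They do not help for $V^k$ or $\operatorname{Var}Y$. They do help for a Sobol index lying in $(0,1)$.

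2. By (iii), $n$ sequential runs are asymptotically never worth more than $2n$ fixed runs. By (ii), a single adaptive run reaches this limit when $\rho_+=\rho_-$.

*Proof.* **a) Reduction of the upper bounds to a linear target.** The map $\Psi(v)=\Phi(v)-\sum_ka_kv_k$ is $C\eta$-Lipschitz on the ball of radius $\eta$ around $V(\beta_0)$. Spend a fraction $\gamma$ of the runs on the fixed design of Proposition 2.2, applied to each input. Project the resulting estimator of $V$ on this ball, and call it $\widetilde V$.

Then $\Psi(\widetilde V)$ estimates $\Psi(V)$ with $L^2$ error at most $C_\gamma\eta\,n^{-\delta-1/2}$. We let $\eta\to0$ and then $\gamma\to0$. So it suffices to estimate $\sum_ka_kV^k$.

**b) Fixed designs.** Let $\widehat V^k=|M_{m_k}\theta^k|^2$, with independent maps from Proposition 2.2 and $m_k\sim\alpha_kn$, $\alpha_k>0$. The errors are independent and the biases are negligible. Hence, uniformly on $\mathcal B_\infty$,
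$$n^{2\delta+1}\,\mathbb E\Big|\sum_ka_k(\widehat V^k-V^k)\Big|^2\le K_\delta\sum_k\frac{\rho_k^{2\delta+2}}{\alpha_k^{2\delta+1}}+o(1).\tag{9}$$
Discard the inputs with $a_k=0$ and take $\alpha_k=\rho_k/\rho$. This gives the upper bound in (i).

**c) One adaptive run.** Let $q=1$ and $m=n-2$. Take $m_k=\lfloor m\rho_k/\rho_\pm\rfloor$, according to the sign of $a_k$.

Stack the vectors $|a_k|^{1/2}M_{m_k}\theta^k$ with $a_k>0$ into a vector $y_+\in\mathbb R^m$, padding with zeros. Define $y_-$ in the same way from the inputs with $a_k<0$. Both vectors are linear in $\theta$.

After the run at $0$, use $m$ fixed runs to observe $z=y_+-y_-$. Once $z$ is known, $\langle z,y_++y_-\rangle$ is a linear form in $\theta$ with known coefficients. The last run measures it and returns
$$\langle y_+-y_-,\,y_++y_-\rangle=|y_+|^2-|y_-|^2=\sum_ka_k\widehat V^k .$$
Now (9), with $\alpha_k=\rho_k/\rho_\pm$, gives the upper bound in (ii).

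**d) Lower bounds.** Let $G$ be a nonempty set of inputs with $a_k\ne0$, let $\rho_G=\sum_{k\in G}\rho_k$, and let $\nu\in\{1,2\}$. For $k\in G$, put
$$t_G=\kappa\Big(\frac{\rho_G}\nu\Big)^{\delta+1},\qquad\tau_k(u)=\frac{t_G}{|a_k|}\,\psi\Big(\frac{\rho_Gu}{\nu\rho_k}\Big),\qquad h_k=t_G\frac{a_k}{|a_k|}.$$
By (3), $\int u^\delta\tau_k=w_k$, and
$$2\sum_{k\in G}\int\big(2\tau_k\langle a_k,h_k\rangle-|a_k|^2\tau_k^2\big)-2\nu t_G^2=\frac{2\nu t_G^2}{2\delta+1}=\frac{K_\delta\,\rho_G^{2\delta+2}}{\nu^{2\delta+1}}.\tag{10}$$
We set $\tau_k=0$ when $a_k=0$. As in Section 2.2, we apply Proposition 2.3 to step approximations from below. It remains to find $\iota$ in each case.

For (i), take $G=\{k:a_k\ne0\}$ and $\nu=1$. Since $\sum_iH_i^2=t_G^2I$,
$$I^{\rm fix}(P)\le\sum_i\operatorname{tr}(PH_i^2)\le t_G^2n .$$

For (iii), take the same $G$ and $\nu=2$. Expanding $P^\perp=I-P$ gives
$$I^{\rm seq}(P)=2\sum_i\operatorname{tr}(PH_i^2)-I^{\rm fix}(P)\le2t_G^2n .$$

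For (ii), use the construction with $\nu=1$ separately on $\{a_k>0\}$ and $\{a_k<0\}$. Call the two constants $t_+$ and $t_-$, with value $0$ for an empty set. The matrix $H$ has eigenvalues $t_+$ and $-t_-$, with eigenspaces $E_+$ and $E_-$. Every vector of $E_\pm\cap\ker P$ is an eigenvector of $P^\perp HP^\perp$ with the same eigenvalue, and this intersection has dimension at least $\dim E_\pm-n$. Therefore
$$I^{\rm seq}(P)\le(t_+^2+t_-^2)\,n .$$

In each case, (5) and (10) give the stated bound. □

### 3.2 Estimation of one Sobol index

Let $p\ge2$ and $\bar w=\big(\sum_{k\ge2}w_k^{1/(\delta+1)}\big)^{\delta+1}$.

**Corollary 3.1.** *Assume (1). Let $v>0$ and $s$ be the values of $\operatorname{Var}Y$ and $S^1$ at $\beta_0$. Then*
$$\mathcal R^{\rm fix}(S^1)=\frac{K_\delta}{v^2}\Big[\big((1-s)w_1\big)^{\frac1{\delta+1}}+(s\bar w)^{\frac1{\delta+1}}\Big]^{2\delta+2},$$
$$\mathcal R^{\rm seq}(S^1)=\frac{K_\delta}{v^2}\Big[(1-s)^2w_1^2+s^2\bar w^2\Big].\tag{11}$$
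*Moreover, for each $v_0>0$ there is a sequential procedure, not using $\beta_0$, with the following property. Uniformly over $\beta\in\mathcal B_\infty$ with $\operatorname{Var}Y\ge v_0$, its risk multiplied by $n^{2\delta+1}$ is at most (11), evaluated at the true $s$ and $v$, plus $o(1)$.*

*Proof.* Apply Theorem 2 to $\Phi(V)=V^1/\sum_kV^k$, for which $a_1=(1-s)/v$ and $a_k=-s/v$ for $k\ge2$.

For the last assertion, first measure all $\theta_l^k$ with $l\le n^{3/4}$, at a cost of $o(n)$ runs. The sums of their squares form a nonrandom vector $\widetilde V=V+O(n^{-3\delta/4})$. Perform step c) with $\tilde a=\nabla\Phi(\widetilde V)$ and the allocation $\alpha_1=1$, $\alpha_k=(w_k/\bar w)^{1/(\delta+1)}$ for $k\ge2$. Return
$$\Phi(\widetilde V)+\sum_k\tilde a_k(\widehat V^k-\widetilde V^k).$$
The Taylor remainder is $O(n^{-3\delta/2})=o(n^{-\delta-1/2})$, because $\delta>1$. We conclude by (9). □

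### 3.3 Simultaneous estimation of all the indices

Call the model *balanced* if $w_k=w$ and $V^k(\beta_0)=1/p$ for all $k$. Let $\mathbf e_1,\dots,\mathbf e_p$ be the canonical basis of $\mathbb R^p$, and let $\Pi$ be the orthogonal projection on vectors with zero sum. For the target $S$ we then have $a_k=\Pi\mathbf e_k$, so Theorem 2 gives
$$\mathcal R^{\rm fix}(S)=K_\delta(1-1/p)\,w^2p^{2\delta+2}.$$
For $p=2$ we have $S=(S^1,1-S^1)$, and sequential designs divide this risk by $2^{2\delta+1}$. With many inputs, the gain is bounded in $\delta$.

**Theorem 3.** *For each $p$, consider a balanced model satisfying (1), with $\delta$ and $w$ independent of $p$. Then*
$$\lim_{p\to\infty}\frac{\mathcal R^{\rm fix}(S)}{\underline{\mathcal R}^{\rm seq}(S)}=\lim_{p\to\infty}\frac{\mathcal R^{\rm fix}(S)}{\overline{\mathcal R}^{\rm seq}(S)}=2\Big(1+\frac1{2\delta+2}\Big)^{2\delta}<2e .$$

*Proof.* Put $N=(2\delta+3)/(2\delta)$, $x(u)=(u/N)^{2\delta/3}$ on $(0,N]$, and $\phi(x)=(1-x^2)/\sqrt x$. Then
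$$\int_0^N(1-x)\,du=1,\qquad\Lambda:=\int_0^Nx(1-x^2)\,du=\frac2{2\delta+1}.$$
The claim is that both sequential risks are equivalent to $2N^{-2\delta}\Lambda^{-1}w^2p^{2\delta+2}$.

**a) Lower bound.** Let $t=wp^{\delta+1}N^{-\delta}/\Lambda$, and take
$$\tau_k(u)=t\,\phi(x(pu)),\qquad h_k(u)=t\,x(pu)^{-1/2}\,\mathbf e_k\qquad(pu\le N).$$
Then $\int u^\delta\tau_k=w$. Restrict $pu$ to $[\gamma,N-\gamma]$, and replace $x$ there by a close step approximation that does not depend on $p$. The constraint of Proposition 2.3 is now strict.

The matrices $H_i$ have nonnegative entries, so
$$\sum_i\operatorname{tr}\big[(P^\perp H_iP^\perp)^2\big]\ge\sum_{j\in J}|h_j|^2(1-P_{jj})^2.$$
Write $x_j=x(pl/n)$ for $j=(k,l)$. The inequality $1-z^2\le(1-x)^2+2x(1-z)$ gives
$$I^{\rm seq}(P)\le\sum_j\frac{t^2}{x_j}\big(1-(1-P_{jj})^2\big)\le t^2\sum_j\frac{(1-x_j)^2}{x_j}+2t^2n .$$
Hence (5) yields
$$\underline{\mathcal R}^{\rm seq}(S)\ge2t^2\Big(\int_\gamma^{N-\gamma}\frac{(1-1/p)(1-x^4)-(1-x)^2}{x}\,du-2\Big).$$
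As $p\to\infty$, the integrand tends to $2(1-x)+x(1-x^2)$. Refining the approximation and letting $\gamma\to0$, the bracket tends to $\Lambda$. The resulting bound $2t^2\Lambda$ is the required one.

**b) A design for one band of coordinates.** By step a) of the previous proof, it suffices to estimate $\Pi V$.

Let $\vartheta=(\vartheta^1,\dots,\vartheta^p)$ consist of $d$ coordinates of each $\theta^k$. Put $D=pd$, $e^k=|\vartheta^k|^2$ and $e=\sum_ke^k$. Let $P$ be a uniformly distributed projection of rank $r$ in $\mathbb R^D$, and let $z=1-r/D$.

With $r$ runs we observe $P\vartheta$. With $p$ further runs we observe the numbers $\langle(P\vartheta)^k,\vartheta^k\rangle$. So we can compute
$$\widehat e^{\,k}=\frac{2\langle(P\vartheta)^k,\vartheta^k\rangle-|(P\vartheta)^k|^2}{1-z^2}=\frac{e^k-|(P^\perp\vartheta)^k|^2}{1-z^2}.$$
We claim that, up to a term independent of $k$, $\widehat e^{\,k}-e^k=A_k+B_k$, where
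$$\mathbb EA=0,\qquad\mathbb E|A|^2\le\frac{2e^2z^2}{D(1-z^2)}+\frac{Ce^2}{r^{3/2}},\qquad\mathbb E|B|^2\le\frac Cr\sum_k(e^k)^2,\tag{12}$$
and $C$ is an absolute constant.

This is trivial if $e=0$ or $r=D$. Otherwise, by rotation invariance,
$$P\vartheta=\zeta\vartheta+\sqrt{e\zeta(1-\zeta)}\,\omega .$$
Here $\zeta$ has the Beta law with parameters $r/2$ and $(D-r)/2$, and $\omega$ is independent of $\zeta$ and uniform on the unit sphere of $\vartheta^\perp$. The standard moments of these laws give
$$\mathbb E\zeta=1-z,\qquad\operatorname{Var}\zeta\le\frac{2(1-z)^2}r,\qquad\mathbb E\langle\vartheta^k,\omega^k\rangle^2\le\frac{e^k}{D-1},$$
$$\mathbb E|\omega^k|^2=\frac{d-e^k/e}{D-1},\qquad\operatorname{Var}|\omega^k|^2\le\frac{2d}{(D-1)^2}.$$
Expanding $|(P^\perp\vartheta)^k|^2$ gives the decomposition, with
$$\begin{aligned}(1-z^2)A_k&=2\sqrt{e\zeta(1-\zeta)^3}\,\langle\vartheta^k,\omega^k\rangle-e\zeta(1-\zeta)\big(|\omega^k|^2-\mathbb E|\omega^k|^2\big),\\(1-z^2)B_k&=e^k\Big(z^2-(1-\zeta)^2+\frac{\zeta(1-\zeta)}{D-1}\Big).\end{aligned}$$
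The bound on $B$ follows from $1-z^2\ge1-z$. The two terms of $A_k$ are centered, and they are orthogonal by the symmetry $\omega\mapsto-\omega$. Hence
$$(1-z^2)^2\,\mathbb E|A|^2\le\frac{e^2}D\Big(4(1-z)z^3+2(1-z)^2z^2+\frac{C(1-z)}{\sqrt r}\Big).$$
The first two terms in the bracket add up to $2z^2(1-z^2)$. This proves (12).

**c) Allocation between the bands.** Fix an integer $L\ge2$, and let $m\to\infty$. Measure all coordinates with $l\le Nm/L$. For $1\le b<L$, band $b$ consists of the coordinates with $bNm/L<l\le(b+1)Nm/L$. Band $L$ consists of those with $Nm<l\le m^2$. The remaining coordinates cause a negligible bias.

Let $D_b$ and $e_b$ be the dimension and squared norm of band $b$, and let $x_b=x(bN/L)$, so that $x_L=1$. In band $b$ we have $x_b^{3/2}\le(l/(Nm))^\delta$. By (2) and Riemann sums,
$$\sum_be_bx_b^{3/2}\le(pw+o(1))(Nm)^{-\delta},\qquad\sum_bD_b(1-x_b)\le(1+o(1))pm,\tag{13}$$
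$$F:=\sum_bD_bx_b(1-x_b^2)=(\Lambda_L+o(1))pm,$$
where $\Lambda_L\to\Lambda$ as $L\to\infty$.

In each band, average the squares of $\lceil\sqrt m\rceil$ standard Gaussian measurements and add $m^{-2\delta}$. This gives pilot values $\bar e_b=e_b\xi_b+m^{-2\delta}>0$. The $\xi_b$ are normalized chi-square variables, so $\xi_b$ and $1/\xi_b$ tend to $1$ in every $L^s$, $s<\infty$.

Choose $t>0$ and $z_b\in(0,1)$ such that
$$\bar e_b=tD_b\,\phi(z_b),\qquad\sum_bD_b(1-z_b)=\sum_bD_b(1-x_b).$$
This is possible by continuity, since $\phi$ decreases from $\infty$ to $0$ on $(0,1]$.

For $x,z\in(0,1]$ we have
$$z(1-z^2)+2(1-z)\le2x^{3/2}\phi(z)-x(1-x^2)+2(1-x).$$
Indeed, equality holds at $x=z$, and the derivative of the right side in $x$ is $3\sqrt x\,(\phi(z)-\phi(x))$, which has the sign of $x-z$. Apply this to $(x_b,z_b)$, multiply by $2t^2D_b$ and sum. We obtain
$$\sum_b\frac{2\bar e_b^2z_b^2}{D_b(1-z_b^2)}=2t^2\sum_bD_bz_b(1-z_b^2)\le4t\sum_b\bar e_bx_b^{3/2}-2t^2F\le\frac2F\Big(\sum_b\bar e_bx_b^{3/2}\Big)^2.\tag{14}$$

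**d) Upper bound.** Apply b) independently in each band, with rank
$$r_b=\min\big(D_b,\ \lceil D_b(1-z_b)+pm/L^2\rceil\big).$$
Add the estimates to the exactly measured part, and apply $\Pi$. This removes the terms independent of $k$ and does not increase norms.

Given the pilot, the vectors $A$ of the different bands are independent and centered. We have $1-r_b/D_b\le z_b$ and $e_b\le\bar e_b/\xi_b$. So (12), (13) and (14) bound the mean square of their sum by
$$\big(2N^{-2\delta}\Lambda_L^{-1}w^2p+o(1)\big)\,m^{-2\delta-1}.$$

For large $m$ we also have $r_b\ge pm/L^2$, and $e^k\le C_Lm^{-\delta}$ in every band. Thus the sum of the vectors $B$ has mean square at most $C_L'm^{-2\delta-1}$, where $C'_L$ does not depend on $p$.

The number of runs is at most $pm\big(1+(N+1)/L+o(1)\big)$. We apply Minkowski's inequality and let $m$, then $p$, then $L$ tend to infinity. This gives the required upper bound. □

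## 4 Numerical examples

The figures below are values of the asymptotic formulas, not simulation results.

**First example:** Take two Brownian inputs with $R_1=R_2=1$, $\operatorname{Var}Y=1$ and $S^1=1/2$. The first line is the asymptotic variance given in [4, Section 3.2].

| Procedure for $S^1$ | Asymptotic quadratic error |
|---|---|
| $U$-statistic on an independent sample | $1.5\,n^{-1}$ |
| Best fixed design | $0.324\,n^{-5}$ |
| Best sequential design | $0.0101\,n^{-5}$ |

**Second example:** We give the ratio of the fixed risk to the sequential risk in balanced models, for the two input processes used in [4].

| Inputs | $\delta$ | $K_\delta$ | $S^1$, $p=2$ | $S$, $p\to\infty$ |
|---|---|---|---|---|
| Fractional Brownian, $\mathsf H=1/8$ | $5/4$ | $1.61$ | $11.3$ | $3.30$ |
| Brownian | $2$ | $1.98$ | $32$ | $3.71$ |

## 5 Conclusion

Under assumption (1), we have determined the best asymptotic accuracy with which a Sobol index of the noise-free linear functional model can be estimated from $n$ runs. For one index, the whole benefit of a sequential design comes from the two signs in the gradient, and a single adaptive run collects it in the local minimax sense.

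Our designs rely on exact outputs, exact linearity and the freedom to choose the runs, whereas the estimator of [4] also applies to a given noisy sample. The sequential constant for the whole vector $S$ at a fixed $p\ge3$ remains open. Theorem 2 locates it within a factor $2^{2\delta+1}$, and Theorem 3 gives its behaviour for large $p$ in the balanced case.
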